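# On the convergence and oscillation of multipliers in an augmented Lagrangian method for mathematical programs with complementarity constraints

Claude

*Autonomous unpublished manuscript*

**Abstract**

The augmented Lagrangian method of Guo and Deng keeps complementarity constraints in its subproblems, and its multiplier estimates are known to be bounded under weak constraint qualifications. We ask whether they converge when they are updated as usual, by projection onto the safeguarding box. Assume that the primal iterates converge to a feasible point where the constraints have Lipschitz gradients and satisfy a relaxed constant rank condition; affine constraints qualify. Each dual step is then, asymptotically, an orthogonal projection onto the multiplier set of one branch. If the box contains a multiplier of strong stationarity, the whole dual sequence converges, without second-order conditions or summable tolerances. If it does not, and the subproblems are solved globally, the dual sequence has no limit in the box and the penalty parameter diverges. In that case, with one biactive pair and inactive safeguards, the multipliers tend to a two-cycle. With two pairs they can be chaotic. We give a linear problem with a unique solution for which, with global subproblem solutions and almost every initial multiplier in an open set, the dual accumulation points form a Cantor set.

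## 1 Introduction

We study *mathematical programs with complementarity constraints* (MPCCs)

$$\min_w f(w)\quad\text{s.t.}\quad h(w)=0,\quad g(w)\le 0,\quad 0\le G(w)\perp H(w)\ge 0, \tag{1}$$

with continuously differentiable data and $m$ complementarity pairs. A local minimizer of (1) need not be a KKT point, or equivalently a strongly (S-) stationary point, even for linear data [24]. Under tailored constraint qualifications (CQs), it satisfies the weaker condition of Mordukhovich (M-) stationarity.

An augmented Lagrangian (AL) method may penalize the products $G_iH_i$ like any other constraint [14], and then their multiplier estimates may be unbounded. Guo and Deng [11] instead keep complementarity in the subproblems; see also [6, 16]. For this *specialized* method, Andreani, da Rosa and Secchin [1] proved that the estimates are bounded along subsequences converging to a feasible point where a quasi-normality-type CQ holds. Related boundedness theorems cover nonlinear programs [2], composite problems [17] and growing safeguards [5].

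We ask what the estimates do within their bound. In practice, each estimate is projected onto a large box and used in the next subproblem, in the expectation that the sequence will settle. When multipliers are not unique, the classical justifications rely on convexity and summable errors [23], or on a second-order condition and a good starting point [10]. For MPCCs, the expectation can fail in the simplest situation.

**Example 1.** Add the equation $y=z$ to [1, Example 1]:

$$\min_{y,z}\ -y-z\quad\text{s.t.}\quad y-z=0,\quad 0\le y\perp z\ge0.$$

The origin is the only feasible point. It has no nonzero abnormal M-multiplier, so the quasi-normality conditions of [1] all hold. With the estimate $\bar\lambda=1$, the subproblem amounts to minimizing $-2z+\frac\rho2(y-z)^2$ subject to complementarity. Its only local minimizer is $(0,2/\rho)$, which gives the new estimate $-1$. By symmetry, the next estimate is $1$. Thus $\lambda^k=(-1)^k$, whatever the penalty parameters.

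Here the multipliers of the branch $z=0$ form the interval $[1,\infty)$, and those of the branch $y=0$ form $(-\infty,-1]$. The method projects alternately onto these sets, which are disjoint because the origin is not S-stationary.

We show that this mechanism is general. The first three results below assume that the primal iterates converge to a feasible point where the constraints have Lipschitz gradients and satisfy the MPCC relaxed constant rank CQ.

- *The dual step is a projection.* Each new estimate is the projection of the previous one onto the multiplier polyhedron of a branch, up to a vanishing perturbation of the polyhedron and a summable perturbation of the point (Theorem 1). Global subproblem solutions asymptotically select a farthest polyhedron (Theorem 2).

- *Convergence at S-stationary points.* If the safeguarding box contains an S-multiplier, the whole dual sequence converges (Theorem 3). The branch may change infinitely often, the multipliers need not be unique, and the tolerances may vanish arbitrarily slowly.

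- *Oscillation elsewhere.* If the box contains no S-multiplier, the dual sequence has no limit in the box and the penalty parameter diverges (Theorem 4). We prove this for global subproblem solutions. When the limit has no critical direction, we also prove it for projected gradient steps of length at least a fixed multiple of $1/\rho_k$. With one biactive pair and inactive safeguards, the oscillation tends to a two-cycle (Theorem 5).

- *Chaos with two pairs.* With global subproblem solutions, linear MPCCs with $m$ pairs reproduce the farthest-set projection method for any $2^m$ polytopes (Theorem 6). For $m=2$, this gives dual sequences that accumulate on a Cantor set (Theorem 7).

Several ideas come from the theory of projection methods. Projection onto a farthest set goes back to the relaxation method [21], and the two-cycle of exact alternating projections to [7]. Exact projections onto finitely many intersecting closed convex sets in $\mathbb R^n$ converge in any order [9]. For polyhedra without a common point, boundedness is studied in [4, 19, 22]. Our polyhedra are perturbed by amounts that need not be summable, so the usual Fejér argument does not suffice. We combine it with a norm of the kind used by Dupuis and Ishii [8] for the Skorokhod problem.

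Section 2 describes the multiplier sets and the method. Section 3 identifies the dual step, and section 4 treats convergence. Section 5 contains the chaotic example, and section 6 closes the paper.

**Notation.** We write $\|\cdot\|$ for the Euclidean norm, $B(x,\delta)$ for the closed ball, $P_C$ for the projection onto $C$, and $e_j$ for unit vectors. The transposed Jacobian of $E$ is $\nabla E$. The relation $a_k=o(b_k)$ means that $|a_k|\le\delta_kb_k$ for some $\delta_k\to0$.

## 2 Preliminaries

After appending the equations $y-G(w)=0$ and $z-H(w)=0$ to $h$, problem (1) takes the form

$$\min f(x)\quad\text{s.t.}\quad h(x)=0,\quad g(x)\le0,\quad x\in X=\{(w,y,z)\mid 0\le y\perp z\ge0\}. \tag{MPCC}$$

Here $h$ has $q$ components and $g$ has $p$ components. Until the end of section 4, $f,h,g$ may be any continuously differentiable functions of $x$. The limiting normal cone $N_{\lim}(x)$ to $X$ consists of the vectors $-(0,u,v)$ such that

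$$u_i=0\ \text{ if } y_i>0,\qquad v_i=0\ \text{ if } z_i>0,\qquad u_i,v_i>0\ \text{ or }\ u_iv_i=0\ \text{ if } y_i=z_i=0. \tag{2}$$

For the analysis only, we also give slacks to the inequalities. Let

$$\zeta=(x,\sigma),\qquad Z=X\times\mathbb R^p_+,\qquad E(\zeta)=(h(x),\,g(x)+\sigma),\qquad \eta=(\lambda,\mu).$$

We call the coordinates of $y,z,\sigma$ *sign-constrained*.

Fix a feasible $x^*$, and put $\zeta^*=(x^*,-g(x^*))$, $c=(\nabla f(x^*),0)$ and $A=\nabla E(\zeta^*)^t$. Let $I_{+0}$, $I_{0+}$ and $I_{00}$ be the sets of pairs with $y_i^*>0$, with $z_i^*>0$, and with $y_i^*=z_i^*=0$, respectively. Pairs in $I_{00}$ are *biactive*.

The *branch* $J\subset I_{00}$ fixes $y_i=0$ for $i\in I_{0+}\cup J$, and $z_i=0$ for all other $i$. Let $T_J$ be the cone of vectors that vanish in these coordinates and are nonnegative in every sign-constrained coordinate where $\zeta^*$ vanishes. Near $\zeta^*$, the set $Z$ coincides with $\zeta^*+\bigcup_JT_J$.

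**Definition 1.** For a vector $c'$, let

$$\Lambda_J(c')=\{\eta\mid (c'+A^t\eta)^td\ge0\ \text{ for all } d\in T_J\}.$$

The *multiplier set of the branch* $J$ is $\Lambda_J=\Lambda_J(c)$. The elements of $\Lambda_S=\bigcap_J\Lambda_J$ are the *S-multipliers*.

The polyhedron $\Lambda_J$ consists of the KKT multipliers of $h$ and $g$ at $x^*$ for the problem restricted to the branch. The point $x^*$ is S-stationary exactly when $\Lambda_S\neq\emptyset$. By a *critical direction* we mean a nonzero $d\in\bigcup_JT_J$ with $Ad=0$ and $c^td=0$. A strict local minimizer of a problem with affine data has none.

**Definition 2** ([12]). The *MPCC relaxed constant rank CQ* (MPCC-RCRCQ) holds at $x^*$ if the family

$$\{\nabla h_i(x)\}_{i=1}^q\cup\{\nabla g_j(x)\}_{j\in I_1}\cup\{\nabla y_i\}_{i\in I_{0+}\cup I_2}\cup\{\nabla z_i\}_{i\in I_{+0}\cup I_3}$$

has constant rank near $x^*$ for all $I_1\subset\{j\mid g_j(x^*)=0\}$ and all $I_2,I_3\subset I_{00}$.

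This condition holds for affine constraints, and also under MPCC-LICQ.

We use Hoffman's lemma [13]: for each matrix $S$ there is $M$ such that $\operatorname{dist}(\xi,Q(b))\le M\|(S\xi-b)_+\|$ whenever $Q(b)=\{\xi\mid S\xi\le b\}$ is nonempty. Consequently, if $Q(b^k)\ne\emptyset$ and $b^k\to b$, then $Q(b)\ne\emptyset$ and $Q(b^k)\to Q(b)$ in Hausdorff distance. In particular,

$$\xi^k\to\xi\quad\Longrightarrow\quad P_{Q(b^k)}(\xi^k)\to P_{Q(b)}(\xi). \tag{3}$$

### 2.1 The specialized augmented Lagrangian method

The AL function is

$$L_\rho(x,\bar\eta)=f(x)+\frac\rho2\Big[\Big\|h(x)+\frac{\bar\lambda}\rho\Big\|^2+\Big\|\Big(g(x)+\frac{\bar\mu}\rho\Big)_+\Big\|^2\Big]=\min_{\sigma\ge0}\Big\{f(x)+\frac{\|\bar\eta+\rho E(x,\sigma)\|^2}{2\rho}\Big\}.$$

The following is [1, Algorithm 1], with the customary choice in Step 4.

**Algorithm 1.** Choose $\tau\in[0,1)$, $\theta>1$, $\rho_1>0$, tolerances $\varepsilon_k\to0$, a box $\mathcal B=[\lambda_{\min},\lambda_{\max}]^q\times[0,\mu_{\max}]^p$, and $\bar\eta^1\in\mathcal B$. For $k=1,2,\dots$:

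- *Step 1.* Find $x^k\in X$ and $\pi^k\in\nabla_xL_{\rho_k}(x^k,\bar\eta^k)+N_{\lim}(x^k)$ with $\|\pi^k\|\le\varepsilon_k$.
- *Step 2.* Set $\eta^k=\big(\bar\lambda^k+\rho_kh(x^k),\,(\bar\mu^k+\rho_kg(x^k))_+\big)$ and $\Delta^k=\eta^k-\bar\eta^k$.
- *Step 3.* Let $r_k=\|\Delta^k\|_\infty/\rho_k$. If $k=1$ or $r_k\le\tau r_{k-1}$, set $\rho_{k+1}=\rho_k$. Otherwise, set $\rho_{k+1}=\theta\rho_k$.
- *Step 4.* Set $\bar\eta^{k+1}=P_{\mathcal B}(\eta^k)$.

The number $r_k$ is the usual measure of infeasibility and complementary slackness. With $\sigma^k=(-g(x^k)-\bar\mu^k/\rho_k)_+$ and $\zeta^k=(x^k,\sigma^k)$, we have

$$\Delta^k=\rho_kE(\zeta^k),\qquad 0\le\mu^k\perp\sigma^k\ge0. \tag{4}$$

**Assumption A.** The sequence $\{x^k\}$ converges to a feasible point $x^*$ at which MPCC-RCRCQ holds, and $\nabla h,\nabla g$ are Lipschitz continuous near $x^*$.

Under this assumption, $r_k\to0$. If $\{\rho_k\}$ is bounded, this holds because the test in Step 3 eventually always succeeds. Otherwise, it follows from feasibility of $x^*$ and $\bar\mu^k/\rho_k\to0$. Hence $\zeta^k\to\zeta^*$.

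## 3 The dual step as a projection

For $\zeta\in Z$ near $\zeta^*$, let $K(\zeta)$ be the cone of vectors $d$ satisfying, in each sign-constrained coordinate $j$,

$$d_j=0\ \text{ if }\zeta_j=0,\qquad d_j\ge0\ \text{ if }\zeta_j^*=0.$$

It contains $\zeta-\zeta^*$, and it is contained in every $T_J$ that contains $\zeta-\zeta^*$. The next lemma uses a standard constant rank argument; compare [15, 20].

**Lemma 1.** *Let MPCC-RCRCQ hold at $x^*$. There is $M$ such that, for every $\zeta\in Z$ close enough to $\zeta^*$, some $d,\hat d\in K(\zeta)$ satisfy*

$$E(\zeta^*+d)=E(\zeta),\quad\|d\|\le M\|E(\zeta)\|,\qquad E(\zeta^*+\hat d)=0,\quad\|\zeta^*+\hat d-\zeta\|\le M\|E(\zeta)\|.$$

*Proof.* There are finitely many cones $K(\zeta)$, so fix one and call it $K$. Let $\varphi(d)=E(\zeta^*+d)$, regarded as a function on the span of $K$. Let $I$ be any set of coordinates in which $K$ is a half-line. By eliminating the slack columns, we see that the rank of $\{\nabla\varphi_i\}_i\cup\{e_j\}_{j\in I}$ differs by a constant from the rank of a family in Definition 2. It is therefore constant near $0$.

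Take $a,b\in K$ near $0$. Let $d$ be a point of $\{d\in K\mid\varphi(d)=\varphi(a)\}$ nearest to $b$; it is also near $0$. We claim that

$$\|d-b\|\le M\|\varphi(a)-\varphi(b)\|.$$

The lemma follows on taking $(a,b)=(\zeta-\zeta^*,0)$ and $(a,b)=(0,\zeta-\zeta^*)$.

Suppose $d\ne b$. The relaxed constant rank condition is a CQ [3, 20], so

$$\frac{b-d}{\|b-d\|}=\nabla\varphi(d)\xi-\sum_{j\in I}\alpha_je_j,\qquad \alpha_j\ge0\ \text{ and }\ d_j=0\ \text{ for } j\in I. \tag{5}$$

Fix $I_0$ such that $\{\nabla\varphi_i(0)\}_{i\in I_0}$ is a basis of the span of all $\nabla\varphi_i(0)$. By constant rank, the same indices give a basis at nearby points, so we may take $\xi$ supported on $I_0$. By Carathéodory's lemma, we may also assume that $\{\nabla\varphi_i(d)\}_{i\in I_0}\cup\{e_j\}_{j\in I}$ is linearly independent.

Constant rank makes this family independent at $0$, and hence uniformly independent near $0$. There are finitely many such families, so $\|\xi\|\le M_1$ for a fixed $M_1$. Multiplying (5) by $b-d$ and using continuity of $\nabla\varphi$, we obtain, for $a,b$ small enough,

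$$\|b-d\|\le\xi^t\nabla\varphi(d)^t(b-d)\le M_1\|\varphi(b)-\varphi(a)\|+\tfrac12\|b-d\|.$$

This proves the claim. □

**Theorem 1.** *Under Assumption A, for all large $k$ there are a branch $J_k$ and vectors $c^k,s^k$ such that*

$$\eta^k=P_{\Lambda_{J_k}(c^k)}(\bar\eta^k+s^k),\qquad c^k\to c,\qquad\sum_k\|s^k\|<\infty. \tag{6}$$

*Moreover, $\{\eta^k\}$ is bounded, $\Lambda_{J_k}\ne\emptyset$ for large $k$, and*

$$\eta^k-P_{\Lambda_{J_k}}(\bar\eta^k)\to0. \tag{7}$$

*Proof.* By Step 1,

$$\nu^k:=(\nabla f(x^k)-\pi^k,\,0)+\nabla E(\zeta^k)\eta^k=(0,u^k,v^k,\mu^k),$$

where $(u^k,v^k)$ satisfies (2) at $x^k$. Let

$$J_k=\{i\in I_{00}\mid y_i^k=0,\ v_i^k\ge0\}.$$

For the other $i\in I_{00}$, (2) gives $z_i^k=0$ and $u_i^k=0$. By (2) and (4), $\nu^k$ vanishes in every coordinate where $\zeta^k$ is positive. Thus, for large $k$,

$$\zeta^k-\zeta^*\in T_{J_k},\qquad(\nu^k)^td\ge0\ \text{ on }T_{J_k},\qquad(\nu^k)^td=0\ \text{ on }K(\zeta^k). \tag{8}$$

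Take $d^k\in K(\zeta^k)$ from Lemma 1, and define

$$c^k=\nu^k-A^t\eta^k,\qquad s^k=\rho_k\big(E(\zeta^*+d^k)-Ad^k\big).$$

Then $\eta^k\in\Lambda_{J_k}(c^k)$ and $\eta^k-(\bar\eta^k+s^k)=\rho_kAd^k$. For each $\eta\in\Lambda_{J_k}(c^k)$,

$$(\eta-\eta^k)^tAd^k=(c^k+A^t\eta)^td^k-(\nu^k)^td^k\ge0.$$

This proves the projection formula.

Continuity of $\nabla f$, Lipschitz continuity of $\nabla E$ and $\|d^k\|=O(r_k)$ give

$$\|c^k-c\|\le o(1)(1+\|\eta^k\|),\qquad\|s^k\|=O(\rho_kr_k^2)=O(r_k\|\Delta^k\|). \tag{9}$$

By Hoffman's lemma, the projection of $0$ onto $\Lambda_{J_k}(c^k)$ has norm $O(\|c^k\|)$. Projections are nonexpansive, so

$$\|\eta^k\|\le O(\|c^k\|)+\|\bar\eta^k\|+\|s^k\|\le O(1)+o(1)\|\eta^k\|.$$

Hence $\{\eta^k\}$ is bounded. It follows from (9) that $c^k\to c$ and $\|s^k\|=O(r_k)$. We also have $r_k\le M/\rho_k$ for some $M$.

Split the indices into maximal blocks on which $\rho_k$ has a constant value $\rho$. In a block, $r_k\le\tau r_{k-1}$ except possibly at the first and last indices. The sum of $r_k$ over the block is therefore at most $\big(1+\frac1{1-\tau}\big)M/\rho$. The values of $\rho$ in successive blocks grow geometrically, so $\sum_kr_k<\infty$ and $\sum_k\|s^k\|<\infty$.

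The remaining assertions follow from (3), applied to subsequences on which $J_k$ is constant and $\bar\eta^k$ converges. □

### 3.1 Globally solved subproblems

Step 1 does not prescribe the branch. The branch is largely determined when the following condition holds, as it does for global minimizers of the subproblems.

**(G)** There is $\delta>0$ such that $L_{\rho_k}(x^k,\bar\eta^k)\le\min\{L_{\rho_k}(x,\bar\eta^k)\mid x\in X\cap B(x^*,\delta)\}+o(1/\rho_k)$.

We first record a case of quadratic programming duality.

**Lemma 2.** *The function $\psi(d)=(c+A^t\bar\eta)^td+\frac12\|Ad\|^2$ is bounded below on $T_J$ if and only if $\Lambda_J\ne\emptyset$. In that case its minimum is $-\frac12\operatorname{dist}(\bar\eta,\Lambda_J)^2$, and every minimizer satisfies $\bar\eta+Ad=P_{\Lambda_J}(\bar\eta)$.*

*Proof.* For $\eta\in\Lambda_J$ and $d\in T_J$,

$$\psi(d)\ge(\bar\eta-\eta)^tAd+\tfrac12\|Ad\|^2\ge-\tfrac12\|\bar\eta-\eta\|^2.$$

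Conversely, a quadratic function bounded below on a polyhedron attains its minimum. At a minimizer $d$, the optimality conditions say that $\eta^+=\bar\eta+Ad$ belongs to $\Lambda_J$ and that $(c+A^t\eta^+)^td=0$. Hence $\psi(d)=-\frac12\|\bar\eta-\eta^+\|^2$, and the first inequality shows that $\eta^+$ is the nearest point. □

**Corollary 1.** *Let $f,h,g$ be linear, let $x^*=0$, and suppose that every $\Lambda_J$ is nonempty. Then every subproblem has a global minimizer. For any such minimizer and any $\rho_k$, the estimate $\eta^k$ is the projection of $\bar\eta^k$ onto a set $\Lambda_J$ farthest from it.*

*Proof.* Here $Z=\bigcup_JT_J$. With $d=\rho_k\zeta$ and $\bar\eta=\bar\eta^k$, the subproblem minimizes $(\psi(d)+\frac12\|\bar\eta^k\|^2)/\rho_k$ over this union. Apply Lemma 2 to each branch. □

For nonlinear problems, the same rule holds asymptotically.

**Theorem 2.** *Under Assumption A and (G), every $\Lambda_J$ is nonempty and*

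$$\|\Delta^k\|-\max_J\operatorname{dist}(\bar\eta^k,\Lambda_J)\to0.$$

*Proof.* By (G), uniformly over $\zeta=(x,\sigma)\in Z$ with $x\in B(x^*,\delta)$,

$$\rho_kf(x^k)+\tfrac12\|\eta^k\|^2\le\rho_kf(x)+\tfrac12\|\bar\eta^k+\rho_kE(\zeta)\|^2+o(1). \tag{10}$$

If $E(\zeta)=0$, this gives $f(x^k)\le f(x)+O(r_k)+o(1)$. Thus $x^*$ is a local minimizer.

Lemma 1 provides feasible points $\hat\zeta^k=(\hat x^k,\hat\sigma^k)\in\zeta^*+K(\zeta^k)$ with $\|\hat\zeta^k-\zeta^k\|=O(r_k)=O(1/\rho_k)$. The gradient of $f+(\eta^k)^tE$ at $\zeta^k$ is $\nu^k+(\pi^k,0)$, and $(\nu^k)^t(\hat\zeta^k-\zeta^k)=0$ by (8). Since $\{\eta^k\}$ is bounded, a first-order expansion gives

$$f(x^*)\le f(\hat x^k)=f(x^k)+(\eta^k)^t\Delta^k/\rho_k+o(1/\rho_k).$$

Insert this into (10) and use $\|\eta^k\|^2-2(\eta^k)^t\Delta^k=\|\bar\eta^k\|^2-\|\Delta^k\|^2$. The result is

$$-\tfrac12\|\Delta^k\|^2\le\rho_k\big[f(x)-f(x^*)+(\bar\eta^k)^tE(\zeta)\big]+\tfrac12\rho_k^2\|E(\zeta)\|^2+o(1). \tag{11}$$

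Consider any subsequence on which $\bar\eta^k\to\bar\eta$ and $\|\Delta^k\|\to D$. Let $d\in T_J$, and define $\psi$ as in Lemma 2.

If $\rho_k\to\infty$, taking $\zeta=\zeta^*+d/\rho_k$ in (11) gives $\psi(d)\ge-D^2/2$. If $\{\rho_k\}$ is bounded, then $D=0$. In that case take $\zeta=\zeta^*+td$, let $k\to\infty$, divide by $t$ and let $t\downarrow0$. This gives $(c+A^t\bar\eta)^td\ge0$, so again $\psi(d)\ge-D^2/2$.

By Lemma 2, every $\Lambda_J$ is nonempty and $\operatorname{dist}(\bar\eta,\Lambda_J)\le D$. By (7), equality holds for some $J$. □

## 4 Convergence of multipliers in the specialized AL method

The perturbations $c^k-c$ in (6) contain $\pi^k$ and $\nabla f(x^k)-\nabla f(x^*)$, neither of which need be summable. The next two lemmas show that they cannot produce a slow drift. The property in the first is that of the convex set in [8]; we give a direct construction.

**Lemma 3.** *For every finite family $\{a_i\}\subset\mathbb R^l$, there are a norm $V$ and a number $\gamma>0$ with the following property. If $|a_i^tv|\le\gamma V(v)$ for all $i$ in a set $I$, then $V(v)\le V(v+a)$ for all $a\in\operatorname{span}\{a_i\}_{i\in I}$.*

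*Proof.* We may assume that $\|a_i\|\le1$. Let $\mathcal L$ consist of $\mathbb R^l$ and all intersections of the subspaces $a_i^\perp$. Choose $\kappa>0$ below all nonzero values of $\|P_La_i\|$, $L\in\mathcal L$. Choose weights $1=\beta_0<\beta_1<\dots<\beta_l=2$ such that

$$\gamma_j:=\kappa\sqrt{1-\beta_j/\beta_{j+1}}-\sqrt{\beta_j-1}>0\qquad(0\le j<l).$$

This is possible by choosing $\beta_{l-1},\dots,\beta_1$ in turn sufficiently close to $1$. Set

$$V(v)=\max_{L\in\mathcal L}\sqrt{\beta_{\operatorname{codim}L}}\;\|P_Lv\|,\qquad\gamma=\tfrac12\min_j\gamma_j.$$

Let $v\ne0$, and let the maximum be attained at $L$, of codimension $j$. Comparison with $\mathbb R^l$ gives

$$\|v-P_Lv\|\le\sqrt{\beta_j-1}\,\|P_Lv\|.$$

If $P_La_i\ne0$, comparison with $L\cap a_i^\perp$ gives

$$\|P_Lv\|^2-\frac{(a_i^tP_Lv)^2}{\|P_La_i\|^2}\le\frac{\beta_j}{\beta_{j+1}}\|P_Lv\|^2.$$

Together, these inequalities imply $|a_i^tv|\ge\gamma_j\|P_Lv\|>\gamma V(v)$. Hence $P_La_i=0$ for every $i\in I$, and $V(v+a)\ge\sqrt{\beta_j}\,\|P_Lv\|=V(v)$. □

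**Lemma 4.** *Let $\{a_i\}$ be a finite family, and suppose that*

$$\xi^k=P_{Q_k}(\xi^{k-1}+s^k),\qquad Q_k=\{\xi\mid a_i^t\xi\le b_i^k,\ i\in I_k\}\neq\emptyset,$$

*where $b^k\to b$ and $\sum_k\|s^k\|<\infty$. Let $\{\hat\xi^k\}$ take finitely many values, and put $v^k=\xi^k-\hat\xi^k$. Assume that*

1. *$\liminf_k\|v^k\|=0$;*
2. *$v^k\to0$ along every subsequence on which $v^{k-1}\to0$.*

*Then $v^k\to0$.*

*Proof.* Take $V$ and $\gamma$ from Lemma 3. Let $I_k'\subset I_k$ be the set of indices active at $\xi^k$, and let $S_k=\operatorname{span}\{a_i\}_{i\in I_k'}$. Then

$$a_i^t\xi^k=b_i^k\quad(i\in I_k'),\qquad\xi^{k-1}+s^k-\xi^k\in S_k. \tag{12}$$

We claim that there are $\delta_0>0$ and $k_0$ such that $k\ge k_0$ and $V(v^{k-1})\le\delta_0$ imply

$$a_i^t\hat\xi^k=b_i\quad(i\in I_k'),\qquad\hat\xi^{k-1}-\hat\xi^k\in S_k. \tag{13}$$

Otherwise, (13) fails along a subsequence on which $v^{k-1}\to0$ and $(\hat\xi^{k-1},\hat\xi^k,I_k')$ is constant. By item 2, passing to the limit in (12) gives (13), a contradiction.

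When (13) holds, we have $v^{k-1}+s^k-v^k\in S_k$ and $|a_i^tv^k|\le\|b^k-b\|$ for $i\in I_k'$. Lemma 3 then gives

$$V(v^k)\le\max\big\{V(v^{k-1})+V(s^k),\ \|b^k-b\|/\gamma\big\}. \tag{14}$$

Fix $\delta\in(0,\delta_0]$. By item 1, we can choose $k_1\ge k_0$ such that each of

$$V(v^{k_1}),\qquad\sum_{k>k_1}V(s^k),\qquad\sup_{k>k_1}\|b^k-b\|/\gamma$$

is at most $\delta/2$. Induction with (14) gives $V(v^k)\le\delta/2+\sum_{k_1<j\le k}V(s^j)\le\delta$ for all $k\ge k_1$. □

We can now prove the main convergence result. It asks nothing of the inner solver beyond Step 1.

**Theorem 3.** *Let Assumption A hold.*

1. *The sequence $\{\eta^k\}$ converges to a point of $\mathcal B$ if and only if $\rho_kr_k\to0$.*
2. *If $\mathcal B$ contains an S-multiplier at $x^*$, then $\{\eta^k\}$ converges to a point of $\mathcal B$.*

*Proof.* Let $\{\xi^j\}$ be the interleaved sequence $\bar\eta^k,\eta^k,\bar\eta^{k+1},\eta^{k+1},\dots$, starting at a large $k$. It is bounded. Each $T_J$ is generated by signed unit vectors, so $\mathcal B$ and the sets $\Lambda_J(c^k)$ are described by a fixed finite family of normals. By (6) and Step 4, $\{\xi^j\}$ has the form required in Lemma 4.

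If $\eta^k\to\eta\in\mathcal B$, then $\bar\eta^k\to\eta$, so $\rho_kr_k=\|\Delta^k\|_\infty\to0$. Conversely, let $\Delta^k\to0$. Since $\|\bar\eta^{k+1}-\eta^k\|\le\|\Delta^k\|$, we have $\xi^j-\xi^{j-1}\to0$. Apply Lemma 4 with $\hat\xi^j$ constantly equal to an accumulation point. It shows that $\{\xi^j\}$ converges, necessarily to a point of $\mathcal B$. This proves item 1.

For item 2, take $\eta^*\in\Lambda_S\cap\mathcal B$, and let $\hat\xi$ be an accumulation point of $\{\xi^j\}$ nearest to $\eta^*$. Suppose that $\xi^{j-1}\to\hat\xi$ and $\xi^j\to\xi'$ along a subsequence. By (7) and Step 4, $\xi'$ is the projection of $\hat\xi$ onto $\mathcal B$ or onto some $\Lambda_J$. All these sets contain $\eta^*$, so

$$\|\xi'-\eta^*\|^2\le\|\hat\xi-\eta^*\|^2-\|\xi'-\hat\xi\|^2.$$

The choice of $\hat\xi$ forces $\xi'=\hat\xi$. Lemma 4 again gives $\xi^j\to\hat\xi$. □

The next two examples mark the limits of this theorem.

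**Example 2** (Quasi-normality cannot replace constant rank). Let $m=0$, and minimize $-w_1$ subject to $w_1+w_2^3\le0$ and $w_1-w_2^3\le0$. MFCQ holds at the solution $0$. Take $\mu_{\max}\geq1$, $\bar\mu^1=(1,0)$ and $w^k=(0,(-1)^k\rho_k^{-1/3})$. Then $r_k=1/\rho_k$, so $\rho_k\to\infty$, and Step 1 holds with $\varepsilon_k=3\rho_k^{-2/3}$. The estimates alternate between the KKT multipliers $(0,1)$ and $(1,0)$.

**Example 3** (Convergent multipliers do not bound the penalty). Add to Example 1 the redundant equation $\kappa(y+z)=0$, where $0<\kappa<1$. The branch multiplier sets become the half-planes

$$u:=\lambda_1+\kappa\lambda_2-1\ge0,\qquad v:=-\lambda_1+\kappa\lambda_2-1\ge0.$$

They intersect, so the origin is now S-stationary. Start from $\bar\lambda^1=(1,0)$, with a large box and global subproblem solutions. By Corollary 1, the pair $(u,v)$ runs through $(0,-2),(-2\gamma,0),(0,-2\gamma^2),\dots$, where $\gamma=(1-\kappa^2)/(1+\kappa^2)$. Thus $\|\Delta^k\|_\infty=\gamma\|\Delta^{k-1}\|_\infty$, whatever the penalty parameters. If $\gamma>\tau$, the test in Step 3 fails whenever $\rho_k=\rho_{k-1}$, and so $\rho_k\to\infty$.

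A converse to Theorem 3 needs some information about the inner solver. Indeed, in Example 1 the constant choice $x^k=0$, $\lambda^k=1$ passes Step 1. Besides (G), we consider the following condition.

**(P)** There are $t_k>0$ with $\inf_k\rho_kt_k>0$ such that $x^k\in P_X\big(x^k-t_k(\nabla_xL_{\rho_k}(x^k,\bar\eta^k)-\pi^k)\big)$.

This describes projected gradient solvers, such as that of [11], when their last step length is at least a fixed multiple of $1/\rho_k$. If that step starts at $\tilde x$, the inclusion holds with the usual residual

$$\pi^k=\nabla_xL_{\rho_k}(x^k,\bar\eta^k)-\nabla_xL_{\rho_k}(\tilde x,\bar\eta^k)+(\tilde x-x^k)/t_k.$$

**Theorem 4.** *Let Assumption A hold. Suppose either that (G) holds, or that (P) holds and $x^*$ has no critical direction.*

1. *If $\Lambda_S\cap\mathcal B\ne\emptyset$, then $\{\eta^k\}$ converges to an S-multiplier.*
2. *If $\Lambda_S\cap\mathcal B=\emptyset$, then $0<\liminf_k\rho_kr_k\le\limsup_k\rho_kr_k<\infty$. In particular, $\rho_k\to\infty$, and $\{\eta^k\}$ has no limit in $\mathcal B$.*

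*Proof.* By Theorems 1 and 3, and since $r_k\to0$, it suffices to prove the following: if $\Delta^k\to0$ and $\eta^k\to\eta$ along a subsequence, then $\eta\in\Lambda_S\cap\mathcal B$. We work on this subsequence. Since $\bar\eta^k\to\eta$, we have $\eta\in\mathcal B$. Under (G), Theorem 2 gives $\eta\in\Lambda_S$.

In the other case, we may assume that $J_k=J$ is constant. Then $\eta\in\Lambda_J$ and $\nu^k\to c+A^t\eta$.

We claim that $\rho_k(\zeta^k-\zeta^*)\to0$. If not, pass to a subsequence on which its norm is bounded away from zero and its direction converges to a unit vector $d\in T_J$. By (4) and (8),

$$Ad=\lim_k\frac{\Delta^k}{\rho_k\|\zeta^k-\zeta^*\|}=0,\qquad(c+A^t\eta)^td=0.$$

So $d$ is a critical direction, a contradiction.

By (P), $(y_i^k,z_i^k)$ is a nearest complementary pair to $(y_i^k-t_ku_i^k,\ z_i^k-t_kv_i^k)$. Comparing the distances to the two half-axes gives

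$$u_i^k\ge-z_i^k/t_k,\qquad v_i^k\ge-y_i^k/t_k.$$

For $i\in I_{00}$, the right-hand sides tend to zero by the claim. Both components of $c+A^t\eta$ in each biactive pair are therefore nonnegative. Together with $\eta\in\Lambda_J$, this gives $\eta\in\Lambda_S$. □

The conclusion on $\rho_k$ is in the spirit of [6, Theorem 4.3], where bounded penalties yield B-stationarity for another inner solver. With one biactive pair, we can describe the oscillation completely.

**Theorem 5.** *In case 2 of Theorem 4, suppose that $|I_{00}|=1$ and that $\eta^k\in\mathcal B$ for all large $k$. Then $\{\eta^{2k}\}$ and $\{\eta^{2k+1}\}$ converge to two distinct points, which realize the distance between the two branch multiplier sets.*

*Proof.* For large $k$, we have $\bar\eta^k=\eta^{k-1}$. By (7), its distance to $\Lambda_{J_{k-1}}$ tends to zero. Its distance to $\Lambda_{J_k}$ is $\|\Delta^k\|+o(1)$, which stays away from zero. Hence the two branches eventually alternate. Write $\Lambda'$ for the set used at even $k$, and $\Lambda''$ for the other.

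Let $\eta'\in\Lambda'$ be an accumulation point of $\{\eta^{2k}\}$ nearest to $\Lambda''$, and put $\eta''=P_{\Lambda''}(\eta')$. By (7), $P_{\Lambda'}(\eta'')$ is also an accumulation point of $\{\eta^{2k}\}$, and

$$\operatorname{dist}(P_{\Lambda'}(\eta''),\Lambda'')\le\|P_{\Lambda'}(\eta'')-\eta''\|\le\|\eta'-\eta''\|=\operatorname{dist}(\eta',\Lambda'').$$

Equality must hold throughout, so $P_{\Lambda'}(\eta'')=\eta'$.

Apply Lemma 4 to $\{\eta^k\}$, with the reference sequence alternating between $\eta'$ and $\eta''$. Its item 2 follows from (7). We obtain $\eta^{2k}\to\eta'$ and $\eta^{2k+1}\to\eta''$. These limits differ because $\liminf_k\|\Delta^k\|>0$. Each is the projection of the other, which is the optimality condition for the convex problem of minimizing the squared distance over $\Lambda'\times\Lambda''$. □

## 5 Chaotic multipliers

With more pairs, the dual iteration is as general as the farthest-set projection method for polytopes. The construction uses a variant of the Cayley embedding, which places the polytopes over the vertices of a simplex. The problems in this section have the form (1), and Algorithm 1 is applied after adding slacks to both $G$ and $H$.

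**Theorem 6.** *Let $m\ge1$, and let $C_J\subset\mathbb R^l$, $J\subset\{1,\dots,m\}$, be nonempty polytopes. There are a problem (1) with $m$ pairs and linear data, and an affine isometry $\iota$ from $\mathbb R^{2^m}\times\mathbb R^l$ into its multiplier space, with the following properties.*

1. *The origin is the unique solution, and it satisfies MPCC-MFCQ. The data are rational if the polytopes are.*
2. *Let $\mathcal B$ be large enough, and let the subproblems be solved globally. If $\bar\eta^k=\iota(e_{J'},\omega)$ for some $k$, with $\omega\in C_{J'}$, then*
$$\bar\eta^{k+1}=\eta^k=\iota\big(e_J,P_{C_J}(\omega)\big),$$
*where $J$ maximizes $\operatorname{dist}(\omega,C_J)$ over $J\ne J'$. Moreover, the primal sequence converges to $0$.*

*Proof.* We first build the multiplier sets. Write $\xi=(\beta,\omega)$, with the coordinates of $\beta$ indexed by the sets $J$. Put

$$D_J=\{(te_J,\omega)\mid1\le t\le2,\ \omega\in C_J\},\qquad D=\operatorname{conv}\bigcup_JD_J=\{\xi\mid\alpha(\xi)\ge0\},$$

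where $\alpha$ is a suitable vector of affine functions. Define

$$\phi(\xi)=\sum_J\beta_J-1,\qquad u_i(\xi)=-\sum_{J\ni i}\beta_J,\qquad v_i(\xi)=-\sum_{J\not\ni i}\beta_J.$$

On $D$ we have $\beta\ge0$ and $0\le\phi\le1$. There, the inequalities $v_i\ge0$ for $i\in J$ and $u_i\ge0$ for $i\notin J$ say that $\beta_{J'}=0$ for all $J'\ne J$. They therefore cut out $D_J$.

For small $\kappa>0$, relax these systems componentwise:

$$\hat D=\{\xi\mid\phi\ge0,\ \alpha+\kappa\phi\ge0\},$$

$$\hat D_J=\{\xi\in\hat D\mid v_i+\kappa\phi\ge0\ (i\in J),\ \ u_i+\kappa\phi\ge0\ (i\notin J)\}.$$

Then $D_J\subset\hat D_J$. The points $(2e_J,\omega)$, $\omega\in C_J$, satisfy all inequalities of $\hat D_J$ strictly.

By Hoffman's lemma, each $\xi\in\hat D$ is within $M\kappa\phi(\xi)$ of some $\xi'\in D$, with $M$ independent of $\kappa$. If $\xi\in\hat D_J$, we may take $\xi'\in D_J$. For small $\kappa$, it follows that $\phi(\xi')\ge\phi(\xi)/2$. In particular, $\phi\le2$ on $\hat D$, so $\hat D$ is bounded.

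We claim that, for small $\kappa$,

$$P_{\hat D_J}(\beta^0,\omega^0)=\big(e_J,P_{C_J}(\omega^0)\big)\quad\text{if }\operatorname{dist}\big((\beta^0,\omega^0),D_{J'}\big)\le\tfrac12\text{ and }J\ne J'. \tag{15}$$

Let $\xi^+$ be the proposed projection, and let $a=(\beta^0,\omega^0)-\xi^+$. Then $\beta_J^0\le\frac12$ and $\|a\|\le\operatorname{diam}D+\frac12$. For $\xi\in\hat D_J$ and the corresponding $\xi'\in D_J$, we have $a^t(\xi'-\xi^+)\le(\beta_J^0-1)\phi(\xi')$. Hence

$$a^t(\xi-\xi^+)\le\big(-\tfrac14+M\kappa\|a\|\big)\phi(\xi)\le0,$$

which proves (15). Fix such a rational $\kappa$.

Next we build the problem. Let $S$ be the linear part of the map $(u+\kappa\phi,\ v+\kappa\phi,\ \alpha+\kappa\phi,\ \phi)$. Choose a rational $\epsilon>0$ with $\epsilon\|S\|<1$, and a matrix $R$ with $R^tR=I-\epsilon^2S^tS$. For rational data, a rectangular rational $R$ exists: use an $LDL^t$ factorization, and write each positive rational pivot as a sum of rational squares. Define the isometry $\iota(\xi)=(\lambda^h,\lambda^G,\lambda^H,\mu)$ by

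$$\lambda^h=R\xi,\qquad\lambda^G=\epsilon(u+\kappa\phi),\qquad\lambda^H=\epsilon(v+\kappa\phi),\qquad\mu=\epsilon(\alpha+\kappa\phi,\ \phi).$$

Write its image as $\mathcal M=\{\eta\mid c_0+W\eta=0\}$, with $W$ of full row rank. Define the data of (1) by

$$f(w)=c_0^tw,\qquad\big(h(w),-G(w),-H(w),g(w)\big)=W^tw.$$

At $x^*=0$,

$$E(\zeta)=W^tw+(0,y,z,\sigma),\qquad c+A^t\eta=(c_0+W\eta,\ \lambda^G,\ \lambda^H,\ \mu).$$

Therefore $\Lambda_J=\iota(\hat D_J)$.

The set $\{\eta\in\mathcal M\mid\mu\ge0\}=\iota(\hat D)$ is nonempty and bounded. Thus no nonzero $\eta$ has $W\eta=0$ and $\mu\ge0$, which is MPCC-MFCQ in dual form.

Now let $\zeta\in T_J$ satisfy $A\zeta=0$, and take $\eta=\iota(2e_J,\omega)$ with $\omega\in C_J$. Then

$$c^t\zeta=(\lambda^G)^ty+(\lambda^H)^tz+\mu^t\sigma.$$

By strictness of the inequalities, this is positive unless $(y,z,\sigma)=0$. In that case $W^tw=0$, so $w=0$. Hence $0$ is the unique solution, and it has no critical direction. This proves item 1.

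Finally, let $\mathcal B\supset\iota(\hat D)$. The point $\iota(e_{J'},\omega)$ lies in $\Lambda_{J'}$. By (15), its squared distance to any other $\Lambda_J$ is $2+\operatorname{dist}(\omega,C_J)^2$. Corollary 1 gives the formula in item 2, which then applies at all later iterations.

These iterations have $\|\Delta^k\|\ge\sqrt2$, so $\rho_k\to\infty$. The vectors $d^k=\rho_k\zeta^k$ belong to $\bigcup_JT_J$, and both $Ad^k=\Delta^k$ and $c^td^k=-(\eta^k)^t\Delta^k$ are bounded. Since there is no critical direction, $\{d^k\}$ is bounded. Thus $x^k\to0$. □

Our last construction uses the observation, due to Kruglikov and Rypdal [18], that a piecewise linear contraction can expand ratios of coordinates. We let such a ratio select the branch, while another coordinate records the selections.

**Theorem 7.** *There is a problem (1) with $m=2$, rational linear data and a unique solution satisfying MPCC-MFCQ, together with a nonempty open set $U$ of initial multipliers, for which the following holds. Let $\mathcal B$ be large enough, and let the subproblems be solved globally. Then $\{x^k\}$ converges to the solution for every $\bar\eta^1\in U$. For almost every $\bar\eta^1\in U$, the accumulation points of $\{\eta^k\}$ form four disjoint similar copies of the middle-thirds Cantor set.*

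*Proof.* In $\mathbb R^3$, let $\ell_i$ be the line parametrized by $p_i(t)=10((1-t)e_i+te_{i+1})$, with indices modulo $3$. Consider the following affine subspaces of $\mathbb R^3\times\mathbb R^4\times\mathbb R^3$:

$$\begin{aligned}
C_1&=\ell_1\times\{(a,b,0,0)\}\times\{(s,0,0)\},\\
C_2^\pm&=\ell_2\times\{(a,b,b',b'')\mid\pm a+b+b'=0\}\times\{(s,\pm1,\pm1)\},\\
C_3&=\ell_3\times\{(a,b,-b,b)\}\times\{(s,s,s)\}.
\end{aligned}$$

Intersect each with $[-10,10]^{10}$, assign them to the four branches, and apply Theorem 6.

*The first factor fixes the order of the projections.* Let $\omega=(p_i(t),\omega',\omega'')$, where

$$\tfrac14\le t\le\tfrac25,\qquad\|\omega'\|^2\le2,\qquad\|\omega''\|_\infty\le1. \tag{16}$$

Its projections onto the four affine subspaces lie in the cube, so the truncation has no effect. The last two factors contribute at most $2+12=14$ to each squared distance. The first factor contributes $150(1-t)^2$ for $\ell_{i+1}$, $150t^2$ for $\ell_{i-1}$, and $0$ for $\ell_i$.

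Since $150(1-2t)\ge30>14$, a farthest set has first factor $\ell_{i+1}$. The new first component is $p_{i+1}((1-t)/2)$. Thus (16) is preserved, and $t\to\frac13$ along the iteration.

*The second factor selects the sign.* Start from

$$\big(p_1(t),\,(a,b,0,0),\,(s,0,0)\big)\in C_1, \tag{17}$$

with $t$ as in (16), $|a|<b\le1$, $|s|\le1$ and $a/b$ irrational. The squared distance to $C_2^\pm$ is

$$150(1-t)^2+(b\pm a)^2/3+2.$$

The farthest set is therefore $C_2^\chi$, where $\chi=\operatorname{sign}a$. Put

$$\delta=\frac{b+\chi a}3,\qquad a^+=\frac{2a-\chi b}3,\qquad b^+=\frac b3,\qquad s^+=\frac{s+2\chi}3.$$

In the next three projections, the last two components are

$$\begin{array}{lll}
\text{on }C_2^\chi:&(a^+,\,b-\delta,\,-\delta,\,0),&(s,\chi,\chi),\\
\text{on }C_3:&(a^+,\,b^+,\,-b^+,\,b^+),&(s^+,s^+,s^+),\\
\text{on }C_1:&(a^+,\,b^+,\,0,\,0),&(s^+,0,0).
\end{array}$$

We return to the form (17), with $a^+/b^+=2a/b-\chi$. The number $\frac12(1+a/b)$ has been doubled modulo $1$. Hence the successive signs $\chi_1,\chi_2,\dots$ are its binary digits, with $-1$ in place of $0$. Meanwhile, the whole second component tends to zero.

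*The third factor records the signs.* After $n$ rounds,

$$s_n=3^{-n}s_0+2\sum_{j=1}^n3^{-j}\chi_{n+1-j}.$$

For almost every $(a,b)$, every finite word occurs infinitely often in $\chi_1,\chi_2,\dots$, by Borel's normal number theorem. The accumulation points of $(s_n,\chi_{n+1})$ then form exactly $\mathcal C\times\{-1,1\}$, where

$$\mathcal C=\Big\{2\sum_{j\ge1}3^{-j}\chi'_j\ \Big|\ \chi'_j=\pm1\Big\}$$

is the middle-thirds Cantor set in $[-1,1]$. Each of the four branches contributes one similar copy of $\mathcal C$ to the dual accumulation set. The copies are disjoint because their components $e_J$ differ.

It remains to choose $U$. Let $J_1$ and $J_3$ be the branches assigned to $C_1$ and $C_3$, and put

$$\omega^0=\big(p_3(\tfrac13),\,(0,\tfrac12,-\tfrac12,\tfrac12),\,0\big),\qquad\eta^0=\iota(2e_{J_3},\omega^0).$$

The $\mu$-components of $\eta^0$ are positive, so $\eta^0$ is interior to every large box. By (15) and the first part of the proof, $\Lambda_{J_1}$ is its unique farthest set. This remains true on a small open ball $U$ around $\eta^0$.

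For $\bar\eta^1\in U$, write $P_{\mathcal M}(\bar\eta^1)=\iota(\beta,\omega)$. Since $\Lambda_{J_1}\subset\mathcal M$, Corollary 1 and (15) give $\eta^1=\iota(e_{J_1},P_{C_1}(\omega))$. Theorem 6 therefore applies from $k=2$ on.

If $U$ is small enough, $P_{C_1}(\omega)$ has the form (17), with $(t,a,b,s)$ close to $(\frac13,0,\frac12,0)$. On $U$, the pair $(a,b)$ is an affine function of $\bar\eta^1$ of rank two. Hence the exceptional pairs $(a,b)$ correspond to a null subset of $U$. □

MPCC-MFCQ excludes nonzero abnormal multipliers, so this problem satisfies all three quasi-normality conditions considered in [1]. Its constraints are affine, so the runs above also satisfy Assumption A.

## 6 Final remarks

Under Assumption A, the dual part of the specialized AL method is a projection method for finding a multiplier common to all branches. S-stationarity is precisely the consistency of that feasibility problem. When the safeguarding box contains a solution of it, the multipliers converge. When it does not, the inner solvers covered by Theorem 4 keep the multipliers from settling in the box, and the infeasibility measure $r_k$ decreases only in proportion to $1/\rho_k$. The computable quantity $\rho_kr_k$ distinguishes the two cases for these solvers.

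Theorem 7 depends on exact global solutions and on exact ties between distances. We do not claim that its behavior survives rounding or perturbation of the data. It remains open whether, for generic data and global subproblem solutions, the dual sequence always tends to a cycle. It would also be useful to know how far the constant rank assumption in Theorem 3 can be weakened, given Example 2.

## References

[1] R. Andreani, M. da Rosa, and L. D. Secchin. On the boundedness of multipliers in augmented Lagrangian methods for mathematical programs with complementarity constraints. Preprint, August 2025.

[2] R. Andreani, G. Haeser, R. W. Prado, and L. D. Secchin. Primal-dual global convergence of an augmented Lagrangian method under the error bound condition. *Optimization Online*, 2025; revised 2026.

[3] R. Andreani, G. Haeser, M. L. Schuverdt, and P. J. S. Silva. A relaxed constant positive linear dependence constraint qualification and applications. *Mathematical Programming*, 135:255–273, 2012.

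[4] H. H. Bauschke and T. T. Tung. On a result by Meshulam. arXiv:2506.22553, 2025.

[5] E. G. Birgin, A. De Marchi, and P. Mehlitz. Elastically safeguarded augmented Lagrangian methods. arXiv:2607.02697, 2026.

[6] E. G. Birgin and J. M. Martínez. Augmented Lagrangian methods with telescopic subproblems for MPCCs and cardinality constraints with general constraints: constraint-preserving swaps and B-stationarity. arXiv:2611.08404, 2026.

[7] W. Cheney and A. A. Goldstein. Proximity maps for convex sets. *Proceedings of the American Mathematical Society*, 10:448–450, 1959.

[8] P. Dupuis and H. Ishii. On Lipschitz continuity of the solution mapping to the Skorokhod problem, with applications. *Stochastics and Stochastics Reports*, 35:31–62, 1991.

[9] L. Elsner, I. Koltracht, and M. Neumann. Convergence of sequential and asynchronous nonlinear paracontractions. *Numerische Mathematik*, 62:305–319, 1992.

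[10] D. Fernández and M. V. Solodov. Local convergence of exact and inexact augmented Lagrangian methods under the second-order sufficient optimality condition. *SIAM Journal on Optimization*, 22(2):384–407, 2012.

[11] L. Guo and Z. Deng. A new augmented Lagrangian method for MPCCs – theoretical and numerical comparison with existing augmented Lagrangian methods. *Mathematics of Operations Research*, 47(2):1229–1246, 2022.

[12] L. Guo, G.-H. Lin, and J. J. Ye. Second-order optimality conditions for mathematical programs with equilibrium constraints. *Journal of Optimization Theory and Applications*, 158:33–64, 2013.

[13] A. J. Hoffman. On approximate solutions of systems of linear inequalities. *Journal of Research of the National Bureau of Standards*, 49:263–265, 1952.

[14] A. F. Izmailov, M. V. Solodov, and E. I. Uskov. Global convergence of augmented Lagrangian methods applied to optimization problems with degenerate constraints, including problems with complementarity constraints. *SIAM Journal on Optimization*, 22(4):1579–1606, 2012.

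[15] R. Janin. Directional derivative of the marginal function in nonlinear programming. *Mathematical Programming Study*, 21:110–126, 1984.

[16] X. Jia, C. Kanzow, P. Mehlitz, and G. Wachsmuth. An augmented Lagrangian method for optimization problems with structured geometric constraints. *Mathematical Programming*, 199:1365–1415, 2023.

[17] C. Kanzow and J. Krüger. Convergence of the safeguarded augmented Lagrangian method under the Polyak-Łojasiewicz constraint qualification for constrained composite optimization. arXiv:2606.25567, 2026.

[18] B. Kruglikov and M. Rypdal. A piece-wise affine contracting map with positive entropy. *Discrete and Continuous Dynamical Systems*, 16(2):393–394, 2006.

[19] R. Meshulam. On products of projections. *Discrete Mathematics*, 154:307–310, 1996.

[20] L. Minchenko and S. Stakhovski. On relaxed constant rank regularity condition in mathematical programming. *Optimization*, 60(4):429–440, 2011.

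[21] T. S. Motzkin and I. J. Schoenberg. The relaxation method for linear inequalities. *Canadian Journal of Mathematics*, 6:393–404, 1954.

[22] D. Reem and Y. Censor. On the boundedness of infinite products of relaxed projections: perturbations resilience and dynamic string-averaging. arXiv:2607.25797, 2026.

[23] R. T. Rockafellar. Augmented Lagrangians and applications of the proximal point algorithm in convex programming. *Mathematics of Operations Research*, 1(2):97–116, 1976.

[24] H. Scheel and S. Scholtes. Mathematical programs with complementarity constraints: stationarity, optimality, and sensitivity. *Mathematics of Operations Research*, 25(1):1–22, 2000.
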